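# CONTACT SETS OF ALMOST FULL MEASURE IN DIRICHLET BOUNDARY CONTROL OF THE MULTIDIMENSIONAL WAVE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a wave, driven from rest by a Dirichlet boundary control, can coincide on a set of positive measure with a smooth obstacle that nowhere solves the wave equation. In one space dimension it cannot. In every dimension $N\ge2$, for every smooth $\psi$ and every $\alpha<1$, we construct a control whose state is of class $C^\alpha$ and equals $\psi$ on all but an arbitrarily small part of an explicit region. For convex domains this region is the whole domain of influence of the boundary. If $\psi\ge0$, the state also stays below $\psi$ everywhere. It follows that, on bounded open sets and for $N\ge2$, the equation $w_{tt}-\Delta w=1$ has nonnegative Hölder solutions vanishing outside a set of arbitrarily small measure. For positive $\psi$ and suitable $L^2$ targets, the unique multiplier of the state constraint is Lebesgue measure on such a contact set.

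**Key Words.** Optimal control, Wave equation, Dirichlet boundary controls, State constraints, Contact sets, Lusin-type theorems.

**AMS Classification.** Primary 49K20, 35L05, Secondary 93B05, 93C20.

## 1 Introduction

This paper concerns the set on which a pointwise state constraint is active in boundary control of waves. Let $\Omega\subset\mathbb R^N$ be a bounded domain with boundary $\Gamma$ of class $C^2$, and let $T>0$. For $u\in L^2(\Sigma)$, denote by $y_u$ the solution to

$$
\begin{cases}
\Box y:=y_{tt}-\Delta y=0 & \text{in } Q:=\Omega\times]0,T[,\\
y=u & \text{on } \Sigma:=\Gamma\times]0,T[,\\
y(0)=0,\quad y_t(0)=0 & \text{in } \Omega.
\end{cases}\tag{1.1}
$$

Given a smooth obstacle $\psi$ and a target $u_d\in L^2(\Sigma)$, our model problem is

$$
\inf\Big\{J(u):=\tfrac12\|u-u_d\|^2_{L^2(\Sigma)}\ \Big|\ u\in L^2(\Sigma),\ y_u\le\psi\ \text{a.e. in }Q\Big\}.\tag{P}
$$

Mordukhovich and Raymond [8] derived optimality conditions for the wave equation with Dirichlet controls and convex state constraints having interior points in $C([0,T];L^2(\Omega))$. Their multipliers are measures in time with values in $L^2(\Omega)$. They emphasize that the states are much less regular than in the parabolic theory [3, 9], and treat this as a difficulty to be overcome. It also raises a geometric question.

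*If $\Box\psi$ vanishes nowhere, can the contact set $\{y_u=\psi\}$ have positive measure? Can a pointwise constraint have a nonzero multiplier that is a function?*

The analogous questions for the heat equation have a negative answer, because the states are smooth in $Q$. For the Laplacian there is a much stronger locality principle: if $\Delta w$ is a measure, its absolutely continuous part vanishes a.e. on every level set of $w$; see Ambrosio, Ponce and Rodiac [2, Theorem 1.1] and the references there. The answer is also negative for the vibrating string.

We prove that for $N\ge2$ the situation is the opposite. Within an explicit region, which is the domain of influence when $\Omega$ is convex, a boundary control can make the state equal to any prescribed smooth function outside a set of arbitrarily small measure. Thus a control depending on $N$ variables prescribes exactly, on most of that region, a function of $N+1$ variables.

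The controllability results known to us prescribe the state on much smaller sets: at the final time [4], possibly under positivity constraints [11], or along a lateral boundary [14]. Niu and Xiang [10] recently constructed waves whose velocities cancel asymptotically on suitable measurable sets, which disproves observability from those sets. Here the wave has to agree exactly with a function that is not a solution. We know of no earlier theorem of this kind for the wave equation, nor of an earlier example showing that Hölder solutions of $\Box w=1$ can vanish on sets of positive measure.

The proof uses a nonnegative periodic function $a$ of mean one with very thin support. Multiplication by $1-a$ changes a function only on a thin set, but displaces its whole spectrum. A first multiplication moves the spectrum into the spacelike region. When $N\ge2$, a spacelike exponential is constant along a family of light rays. A second multiplication, oscillating across null planes that contain these rays, moves the spectrum very close to the light cone. The error is small, and the procedure is iterated.

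Displacing a spectrum in this way is an old idea, found in Menshov's correction theorem [7] and in Rudin's construction of pluriharmonic functions on polydiscs [12]. Our iteration is in the tradition of Alberti's Lusin theorem for gradients [1], the Bourgain–Wolff construction of harmonic functions [5], and Nash's scheme [13]. The part specific to this paper is the two-step passage to the light cone, together with an interpolation argument that needs only a few ray directions. The latter is what yields every Hölder exponent below one.

Section 2 states the results. Section 3 introduces the waves that we use and treats the cases where contact is impossible. Section 4 contains the correction step. In Section 5 we iterate it and identify the multipliers.

## 2 Basic Assumptions and Main Results

We begin with **Notation**. Points of $\mathbb R^{N+1}$ are written $z=(x,t)$. Let $d(x)$ be the distance from $x\in\overline\Omega$ to the boundary of the convex hull of $\Omega$, and put

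$$Q_*:=\{(x,t)\in\overline Q\mid t>d(x)\}.$$

This set contains all points of $\overline Q$ with $t>\frac12\operatorname{diam}\Omega$. By $\mathcal M^+$ we denote the set of measures $\varrho(x,t)\,dx\,d\nu(t)$, where $\nu$ is a finite nonnegative Borel measure on $[0,T]$ and $\varrho\ge0$ is a Borel function with $\int\|\varrho(\cdot,t)\|_{L^2(\Omega)}\,d\nu(t)<\infty$. These are the nonnegative elements of the space $\mathcal M([0,T];L^2(\Omega))$ used in [8].

The **Basic Assumptions** are the following.

**(A1)** The function $\psi$ is the restriction to $\overline Q$ of a real function in $C^\infty(\mathbb R^{N+1})$.

**(A2)** The space dimension satisfies $N\ge2$.

**(A3)** One has $\psi\ge0$ on a neighborhood of $\overline Q\setminus Q_*$ in $\overline Q$.

If $\Omega$ is convex, every state vanishes outside $Q_*$ by finite speed of propagation. In that case the region $Q_*$ in our results cannot be enlarged, and (A3) is only slightly stronger than what feasibility requires.

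The first statement is elementary and is included for contrast.

**Proposition 2.1 (rigidity).** *Assume (A1), and let $u\in L^2(\Sigma)$. If $N=1$, or if $y_u\in W^{2,1}_{\rm loc}(Q)$, then $\Box\psi=0$ a.e. on $\{y_u=\psi\}$.*

Our main result is the next theorem.

**Theorem 2.2 (contact sets of almost full measure).** *Assume (A1) and (A2). Let $0<\alpha<1$ and $\varepsilon>0$, and let $\mathfrak m$ be any finite nonnegative Borel measure on $\overline Q$. Then there is a control $u$ such that $y_u\in C^\alpha(\overline Q)$ and*

$$\mathfrak m\{z\in Q_*\mid y_u(z)\ne\psi(z)\}<\varepsilon.\tag{2.1}$$

*If (A3) also holds, $u$ can be chosen so that, in addition, $y_u\le\psi$ everywhere in $\overline Q$.*

**Corollary 2.3 (failure of locality).** *Let $N\ge2$, let $\mathcal O\subset\mathbb R^{N+1}$ be bounded and open, and let $F\in C^\infty(\mathbb R^{N+1})$. For all $0<\alpha<1$ and $\varepsilon>0$ there is $w\in C^\alpha(\overline{\mathcal O})$ such that*

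$$w\ge0,\qquad \Box w=F\ \text{ in }\mathcal D'(\mathcal O),\qquad |\{z\in\mathcal O\mid w(z)\ne0\}|<\varepsilon.$$

Suppose that the solution $\bar u$ to (P) has a state $\bar y\in C(\overline Q)$. A *multiplier* is a nonnegative Radon measure $\mu$ on $\overline Q$, concentrated on $\{\bar y=\psi\}$, such that

$$\int_\Sigma(\bar u-u_d)\,v+\int_{\overline Q}y_v\,d\mu=0\quad\text{for all } v\in L^2(\Sigma)\text{ with }y_v\in C(\overline Q).\tag{2.2}$$

In the cases covered by Proposition 2.1, every multiplier is singular in $Q$ when $\Box\psi\ne0$ a.e. In general there is no such restriction.

**Theorem 2.4 (multipliers).** *Assume (A1) and (A2), and suppose that $\psi>0$ on $\overline Q\setminus Q_*$. Let $\alpha,\varepsilon,\mathfrak m$ be as in Theorem 2.2. Then there is a control $\bar u$, with state $\bar y\in C^\alpha(\overline Q)$ satisfying $\bar y\le\psi$, that has the following properties.*

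*(i) The contact set $K=\{\bar y=\psi\}$ is a compact subset of $Q_*$, and $\mathfrak m(Q_*\setminus K)<\varepsilon$.*

*(ii) For every $\mu\in\mathcal M^+$ concentrated on $K$, there is $u_d\in L^2(\Sigma)$ such that $\bar u$ is the solution to (P) and $\mu$ is its only multiplier.*

For example, $1_K\,dxdt$ is such a multiplier. More generally, let $\mu_0\in\mathcal M^+$ be concentrated on $Q_*$, and take $\mathfrak m=\mu_0$ and $\mu=\mu_0|_K$. We see that every such $\mu_0$ becomes the unique multiplier of a problem (P) with the given obstacle, once an arbitrarily small part of its mass is removed.

These results have limits. We do not know whether Theorem 2.2 holds with Lipschitz states or states of finite energy, nor whether the phenomenon in Theorem 2.4 occurs for smooth targets. For nonconvex $\Omega$, the set $Q_*$ may be smaller than the domain of influence. No bound is imposed on the controls, and in general none uniform in $\varepsilon$ is possible: a sequence of states that is bounded in $L^2$ and converges to $\psi$ in measure on $Q_*$ forces $\Box\psi=0$ there.

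## 3 Incoming Waves and Rigidity of Contact Sets

Solutions to (1.1) are understood by transposition, as in [8, Definition 3.1]. We use the following result of Lasiecka, Lions and Triggiani [6, Theorem 2.3]; see also [8, Theorem 3.2].

**Theorem 3.1 (well-posedness).** *For each $u\in L^2(\Sigma)$, system (1.1) has exactly one weak solution. The map $u\mapsto y_u$ is linear and continuous from $L^2(\Sigma)$ into $C([0,T];L^2(\Omega))$.*

For a unit vector $\omega\in\mathbb R^N$, put

$$\ell_\omega(x,t):=t-\omega\cdot x+\min_{x'\in\overline\Omega}\omega\cdot x'.$$

Then $\max_\omega\ell_\omega(x,t)=t-d(x)$ on $\overline Q$, so $Q_*=\overline Q\cap\bigcup_\omega\{\ell_\omega>0\}$. The coefficients of the affine function $\ell_\omega$ are Lipschitz in $\omega$.

**Definition 3.2 (incoming waves).** *An* INCOMING PLANE WAVE *is a function $F(\ell_\omega)$, where $F\in C^\infty(\mathbb R)$ is real and vanishes on $]-\infty,0]$. We denote by $\mathcal W$ the closed linear span of these functions in $C(\overline Q)$.*

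An incoming plane wave is a classical solution of $\Box y=0$ with zero Cauchy data on $\Omega\times\{0\}$. Hence it is the state corresponding to its own trace on $\Sigma$. By Theorem 3.1 this property passes to uniform limits. Thus *every $y\in\mathcal W$ is the state of the control $y|_\Sigma$, and it vanishes on $\overline Q\setminus Q_*$.*

**Proof of Proposition 2.1.** The weak gradient of a $W^{1,1}_{\rm loc}$ function vanishes a.e. on its zero set. If $y_u\in W^{2,1}_{\rm loc}(Q)$, we apply this fact to $\psi-y_u$ and then to its first derivatives, and the assertion follows.

Let $N=1$, and use the coordinates $r=t-x$, $r'=t+x$. Locally $y_u=F(r)+G(r')$ a.e. Let $z_0$ be a density point of $Z=\{F+G=\psi\}$, and take a small coordinate square around $z_0$ in which $Z$ has density greater than $3/4$. A coordinate rectangle chosen at random in this square has all four vertices in $Z$ with positive probability. The alternating sum of $F+G$ over the vertices is zero. Hence $\psi_{rr'}=\frac14\Box\psi$ has zero integral over some nondegenerate rectangle in the square. Shrinking the square gives $\Box\psi(z_0)=0$. △

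## 4 Correction of Wave Packets

In this section we assume (A2), fix $\alpha\in]0,1[$, and normalize $\mathfrak m(\overline Q)\le1$.

**Parameters.** Choose an integer $q\ge2$ with $\alpha(q+1)<q$, and put

$$b:=(q+1)(q+3)+1.$$

Then choose an integer $s\ge2$ so large that, with $\kappa:=s+3b+2q+5$,

$$q(s-2b-2)\ge 2b+2+\alpha(q+1)\kappa.\tag{4.1}$$

This is possible because $q>\alpha(q+1)$. Put $L:=s+N+3$.

The letter $C$ denotes constants depending only on $\Omega$, $T$ and $\alpha$. The parameter $H$ is assumed to exceed a threshold depending only on the same data. We associate with it

$$R:=H^q,\qquad D:=H^b,\qquad \Lambda:=H^{q\kappa},\qquad H_+:=H^{1+1/q}.$$

The values of $R$ and $\Lambda$ corresponding to $H_+$ are $R_+=RH$ and $\Lambda_+=\Lambda H^\kappa$. We also put

$$\rho:=16RH\Lambda^{1/2},\qquad \Xi:=3\rho DH,\qquad \lambda:=H^s\,\Xi^2 .$$

Since $D\lambda=48^2H^{s+4}D^3R^2\Lambda$ and $\Lambda_+=H^{s+5}D^3R^2\Lambda$, we have

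$$\Xi^2\le D\lambda\le\Lambda_+.\tag{4.2}$$

**Norms.** For $\zeta=(\xi,\tau)\in\mathbb R^{N+1}$, write $E_\zeta(z):=e^{i(\xi\cdot x+\tau t)}$. For a unit vector $\omega$, define

$$|\zeta|_{\omega,H}:=\max\Big\{\frac{|\tau+\omega\cdot\xi|}{R},\ \frac{|\xi-(\omega\cdot\xi)\omega|}{\Lambda^{1/2}},\ \frac{|\omega\cdot\xi|}{\Lambda}\Big\},$$

$$\|f\|_{\omega,H}:=\inf\Big\{\sum_j|\gamma_j|\,(1+|\zeta_j|_{\omega,H})^s\ \Big|\ f=\sum_j\gamma_jE_{\zeta_j}\text{ on }\overline Q\Big\}.$$

The sums here are countable. Since $|\cdot|_{\omega,H}$ is a norm, $\|\cdot\|_{\omega,H}$ is a Banach algebra norm. It dominates the supremum norm on $\overline Q$ and does not increase on taking real parts. Moreover,

$$|\zeta|_{\omega,H_+}\le H^{-1}|\zeta|_{\omega,H}.\tag{4.3}$$

Fix an open ball $B\supset\overline Q$. For smooth $\varphi$ we have, uniformly in $\omega$ and $H$,

$$\|\varphi\|_{\omega,H}\le C\|\varphi\|_{C^{L-1}(\overline B)}.\tag{4.4}$$

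To see this, cut $\varphi$ off inside $B$, expand it in a Fourier series on a larger cube, and use $|\zeta|_{\omega,H}\le2|\zeta|$. In particular, $\|t\|_{\omega,H}\le C$.

**The thin periodic function.** Fix a nonnegative $\varphi_0\in C_c^\infty(]-1,1[)$ with integral one, and put

$$a(r):=2\pi D\sum_{n\in\mathbb Z}\varphi_0\big(D(r-2\pi n)\big)=\sum_{k\in\mathbb Z}A_ke^{ikr}.$$

Then $a\ge0$, $A_0=1$, and $|A_k|\le C(1+|k|/D)^{-s-2}$. Consequently,

$$\sum_k|A_k|\Big(1+\frac{|k|}D\Big)^s\le CD,\qquad \sum_{|k|>DH}|A_k|\Big(1+\frac{|k|}{DH}\Big)^s\le CDH^{-s}.\tag{4.5}$$

For any real continuous function $\phi$ on $\overline Q$, averaging over $\theta\in[0,2\pi]$ shows that some $\theta$ satisfies

$$\mathfrak m\{a(\phi+\theta)\ne0\}\le1/D.\tag{4.6}$$

The first lemma replaces a function by a sum of functions that are constant along light rays. It is essential that the number of directions is much smaller than $D$.

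**Lemma 4.1 (reduction to a few ray directions).** *Let $f$ be real with $\|f\|_{\omega,H}<1$. Then, on $\overline Q$,*

$$f=-1+g_0+h_0+\sum_{\omega'\in V}G_{\omega'},\tag{4.7}$$

*where the terms have the following properties.*

*(i) The function $g_0$ is continuous and nonnegative, and $\mathfrak m\{g_0\ne0\}\le1/D$.*

*(ii) The function $h_0$ is real, and $\|h_0\|_{\omega,H_+}\le CDH^{-s}$.*

*(iii) The set $V$ consists of at most $H^{q+3}-1$ unit vectors, each within distance $H^{-s}$ of $\omega$.*

*(iv) One has $G_{\omega'}=\operatorname{Re}\sum_j\gamma_je^{i\xi_j\cdot(x-t\omega')}$, with $|\xi_j|\le\Xi^2$ and $|\xi_j-(\omega'\cdot\xi_j)\omega'|\le\Xi$. The numbers $M_{\omega'}:=\sum_j|\gamma_j|$ satisfy $\sum_{\omega'\in V}M_{\omega'}\le CD$.*

**Proof.** Choose orthonormal coordinates in which $\omega=e_1$, and write $\xi^\perp=\xi-\xi_1e_1$.

*Step 1: displacement of the spectrum.* Take an expansion of $f$ whose weighted sum is less than one. Let $f_0$ be the real part of the sum of those terms with $|\zeta_j|_{\omega,H}\le H$. Then $1+f_0\ge0$ and $\|1+f_0\|_{\omega,H_+}\le2$. By (4.3),

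$$\|f-f_0\|_{\omega,H_+}\le2^sH^{-s}.$$

Choose $\theta$ as in (4.6) for $\phi=\rho x_2$, and put $g_0:=(1+f_0)\,a(\rho x_2+\theta)$. Then (i) holds, and

$$1+f_0=g_0-(1+f_0)\sum_{k\ne0}A_ke^{ik(\rho x_2+\theta)}.$$

By (4.2), the frequency of $e^{ik\rho x_2}$ has $|\cdot|_{\omega,H_+}$-norm at most $|k|/(DH)$. Hence, by (4.5), the terms with $|k|>DH$ contribute a real function of $\|\cdot\|_{\omega,H_+}$-norm at most $CDH^{-s}$. We include this function and $f-f_0$ in $h_0$.

The terms with $1\le|k|\le DH$ form a real function $\Phi=\sum\gamma E_\zeta$, with $\sum|\gamma|\le CD$. Each of its frequencies satisfies

$$|\tau+\xi_1|\le RH,\qquad |\xi_1|\le H\Lambda,\qquad \rho/2\le|\xi_2|\le|\xi^\perp|\le2\rho DH.\tag{4.8}$$

In particular, $\|E_\zeta\|_{\omega,H_+}\le2^s$.

*Step 2: interpolation in the direction.* Fix $\zeta$ satisfying (4.8), and let $X$ be the power of two with $X\le|\xi_2|<2X$. Then $X>4RH\Lambda^{1/2}$. For $|v|\le4RH/X$, put

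$$\omega_v:=(\cos v)e_1+(\sin v)e_2,\qquad S(v):=\xi\cdot(e_1-\omega_v).$$

On this interval $|v|\le\Lambda^{-1/2}$ and $|\xi_1\sin v|\le4RH^2\Lambda/X\le X/4$. Since $S'(v)=\xi_1\sin v-\xi_2\cos v$, the function $S$ is monotone, with $X/2\le|S'|\le3X$.

Consider the nodes

$$v_j:=\frac{j}{HX},\qquad j\in\mathbb Z,\quad |j|\le4RH^2.$$

Consecutive values $S(v_j)$ differ by at least $1/(2H)$ and at most $3/H$. As $S(0)=0$, the convex hull of these values contains $[-RH,RH]$. We can therefore select $s$ consecutive nodes for which the numbers $r_j:=S(v_j)-(\tau+\xi_1)$ satisfy

$$|r_j|\le\frac{3s}{H},\qquad |r_j-r_l|\ge\frac1{2H}\quad(j\ne l).$$

The Lagrange weights $w_j:=\prod_{l\ne j}r_l/(r_l-r_j)$, formed with the selected nodes, obey

$$|w_j|\le(6s)^{s-1},\qquad \sum_jw_j=1,\qquad \sum_jw_jr_j^n=0\quad(1\le n<s).$$

Because $e^{i\xi\cdot(x-t\omega_{v_j})}=E_\zeta\,e^{itr_j}$, it follows that

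$$\sum_jw_je^{i\xi\cdot(x-t\omega_{v_j})}-E_\zeta=E_\zeta\sum_{n\ge s}\frac{(it)^n}{n!}\sum_jw_jr_j^n.$$

By the algebra property and (4.4), the right side has $\|\cdot\|_{\omega,H_+}$-norm at most $CH^{-s}$.

*Step 3: collection of terms.* Make this replacement in every term of $\Phi$, take real parts, and group the terms by direction. The replacement errors have total norm at most $CDH^{-s}$, and we include them in $h_0$. This gives (4.7), assertion (ii), and the bound on $\sum M_{\omega'}$.

The family of nodes depends on $\zeta$ only through $X$. By (4.8), $X$ takes at most $C\log H$ values. So the number of directions is at most $CRH^2\log H\le H^{q+3}-1$. Also $|\omega_v-\omega|\le\Lambda^{-1/2}\le H^{-s}$, which proves (iii).

Finally, the component of $\xi$ orthogonal to $\omega_v$ has length at most

$$|\xi^\perp|+|\xi_1||v|\le2\rho DH+H\Lambda^{1/2}\le\Xi,$$

and $|\xi|\le H\Lambda+2\rho DH\le\Xi^2$. This completes (iv). △

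**Definition 4.2 (packets).** *An $(H,c)$-*PACKET *with direction $\omega$ is a real function $f$ on $\overline Q$ that vanishes on $\overline Q\cap\{\ell_\omega\le c\}$ and satisfies $\|f\|_{\omega,H}<\infty$. We call $\|f\|_{\omega,H}$ its size.*

**Theorem 4.3 (correction step).** *Let $0<c\le1$ and $c^{-L}\le H$. Every $(H,c)$-packet $f$ of size $\Theta$ can be written as*

$$f=y+g+\sum_jf_j,$$

*where the terms have the following properties.*

*(i) One has $y\in\mathcal W$ and $\|y\|_{C^\alpha(\overline Q)}\le HD^2\Lambda_+^\alpha\,\Theta$.*

*(ii) The function $g$ is continuous and nonnegative, and $\mathfrak m\{g\ne0\}\le H^{q+3}/D$.*

*(iii) The $f_j$ are $(H_+,c/4)$-packets. There are at most $H^{q+3}$ of them, and their sizes add up to at most $D^2H^{2-s}\,\Theta$.*

**Proof.** By positive homogeneity we may assume $\Theta=1/2$. Let $\omega$ be the direction of $f$, and apply Lemma 4.1.

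*Step 1: cutoffs.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $]-\infty,1/2]$ and $\chi=1$ on $[1,\infty[$. Put $\chi_\omega:=\chi(\ell_\omega/c)$, and use the same notation for other directions. These functions are incoming plane waves, and $f=\chi_\omega f$. By (4.4) and $c^{-L}\le H$, in each of our algebra norms and for all unit vectors $\omega,\omega''$,

$$\|\chi_\omega\|\le CH,\qquad \|\chi_\omega-\chi_{\omega''}\|\le CH|\omega-\omega''|.\tag{4.9}$$

*Step 2: the second multiplication.* Fix $\omega'\in V$, and write $G=G_{\omega'}$ and $M=M_{\omega'}$. Let $a_{\omega'}:=a(\lambda(t-\omega'\cdot x)+\theta)$, with $\theta$ chosen as in (4.6). Then $G+M\ge0$ and

$$G=-M+(G+M)a_{\omega'}+(G+M)(1-a_{\omega'}).\tag{4.10}$$

Since $A_0=1$, the last term equals $\operatorname{Re}\sum\gamma E_\zeta$, where each frequency has the form

$$\zeta=(\xi,-\omega'\cdot\xi)+k\lambda(-\omega',1),\qquad k\ne0.$$

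Here $\xi$ is zero or is one of the vectors in Lemma 4.1(iv). For each $k$, the corresponding numbers $|\gamma|$ add up to at most $2M|A_k|$.

Put $\eta:=\xi-(\omega'\cdot\xi)\omega'$ and $\tau:=k\lambda-\omega'\cdot\xi$. Since $|\xi|\le\Xi^2\le\lambda/2$, we have

$$\zeta=(\eta-\tau\omega',\tau),\qquad |\eta|\le\Xi,\qquad \lambda/2\le|\tau|\le2|k|\lambda.$$

Together with (4.2), this gives

$$\|E_\zeta\|_{\omega',H_+}\le C(1+|k|/D)^s.\tag{4.11}$$

*Step 3: projection onto the light cone.* Define

$$\tau'':=\operatorname{sgn}(\tau)\sqrt{\tau^2+|\eta|^2},\qquad \omega'':=\frac{\tau\omega'-\eta}{\tau''}.$$

The vector $\omega''$ has length one, and

$$|\tau''-\tau|\le\frac{|\eta|^2}{2|\tau|}\le H^{-s},\qquad |\omega''-\omega'|\le\frac{4\Xi}{\lambda}\le H^{-s}.$$

Set

$$W_\zeta:=\chi_{\omega''}\,e^{i\tau''(t-\omega''\cdot x)}=\chi_{\omega''}\,E_\zeta\,e^{i(\tau''-\tau)t}.$$

The real and imaginary parts of $W_\zeta$ are incoming plane waves. The function $W_\zeta$ is bounded by one and has Lipschitz constant at most $C(c^{-1}+|\tau''|)\le C|k|\lambda$. Hence, by (4.2),

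$$\|W_\zeta\|_{C^\alpha(\overline Q)}\le C(|k|\lambda)^\alpha\le C(1+|k|/D)\Lambda_+^\alpha.\tag{4.12}$$

Next we have

$$\chi_\omega E_\zeta-W_\zeta=E_\zeta\Big[(\chi_\omega-\chi_{\omega''})+\chi_{\omega''}\big(1-e^{i(\tau''-\tau)t}\big)\Big].$$

Since $|\omega-\omega''|\le2H^{-s}$, estimates (4.4), (4.9) and (4.11) yield

$$\|\chi_\omega E_\zeta-W_\zeta\|_{\omega',H_+}\le C(1+|k|/D)^sH^{1-s}.\tag{4.13}$$

On $\overline Q$, both $\ell_\omega$ and $\ell_{\omega''}$ differ from $\ell_{\omega'}$ by at most $CH^{-s}\le1/(4H)\le c/4$. Therefore $\chi_\omega E_\zeta-W_\zeta$ vanishes on $\overline Q\cap\{\ell_{\omega'}\le c/4\}$.

*Step 4: assembly.* Insert (4.10) in (4.7) and multiply by $\chi_\omega$. This gives the required decomposition, with

$$y:=-\Big(1+\sum_{\omega'\in V}M_{\omega'}\Big)\chi_\omega+\sum_{\omega'\in V}\operatorname{Re}\sum\gamma W_\zeta,$$

$$g:=\chi_\omega\Big(g_0+\sum_{\omega'\in V}(G_{\omega'}+M_{\omega'})\,a_{\omega'}\Big).$$

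The new packets are $\chi_\omega h_0$, with direction $\omega$, and the functions $\operatorname{Re}\sum\gamma(\chi_\omega E_\zeta-W_\zeta)$, one for each direction $\omega'\in V$.

Assertion (ii) follows from (4.6) and the bound on the cardinality of $V$. Now use (4.5) and $\sum M_{\omega'}\le CD$. By (4.12), the series for $y$ converges in $C^\alpha(\overline Q)$, and $\|y\|_{C^\alpha}\le CD^2\Lambda_+^\alpha$. By (4.9), (4.13) and Lemma 4.1(ii), the total size of the new packets is at most $CD^2H^{1-s}$. For $H\ge2C$ these bounds imply (i) and (iii). △

## 5 Proof of the Main Results

**Proof of Theorem 2.2.** After rescaling $\mathfrak m$ and $\varepsilon$, we may assume $\mathfrak m(\overline Q)\le1$. Choose a compact set $K_*\subset Q_*$ with $\mathfrak m(Q_*\setminus K_*)<\varepsilon/2$. Under (A3), enlarge $K_*$ so that it contains the closure of $\{\psi<0\}$, which is a compact subset of $Q_*$.

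There are $c_0\in]0,1]$ and directions $\omega_1,\dots,\omega_I$ such that the open sets $\{\ell_{\omega_i}>c_0\}$ cover $K_*$. Take smooth functions $\beta_i\ge0$, supported in these sets, whose sum $\beta$ satisfies $\beta\le1$ everywhere and $\beta=1$ on $K_*$. By (4.4), each $\beta_i\psi$ is an $(H_0,c_0)$-packet for every large $H_0$. Let $\Theta_0$ be their total size.

Put

$$H_{n+1}:=H_n^{1+1/q},\qquad c_n:=4^{-n}c_0.$$

Choose $H_0$ above the threshold of Section 4, and so large that

$$c_0^{-L}\le H_0,\qquad H_0^{1/q}\ge4^L,\qquad \sum_{n\ge0}I/H_n<\varepsilon/2.$$

Then $c_n^{-L}\le H_n$ for all $n$. Note also that $\prod_{j<n}H_j=(H_n/H_0)^q$.

Apply Theorem 4.3 to each initial packet, then to each packet produced, and so on. After $n$ rounds we obtain

$$\beta\psi=\sum_{j<n}(y_j+g_j)+\mathcal R_n,\qquad y_j\in\mathcal W,\quad g_j\ge0.\tag{5.1}$$

Here $\mathcal R_n$ is a sum of $(H_n,c_n)$-packets. Their number is at most

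$$I\prod_{j<n}H_j^{q+3}\le IH_n^{q(q+3)},$$

and their total size $\Theta_n$ satisfies

$$\Theta_n\le\Theta_0\prod_{j<n}H_j^{2b+2-s}=\Theta_0\,(H_0/H_n)^{q(s-2b-2)}.$$

In particular, $\mathcal R_n\to0$ uniformly.

By Theorem 4.3(ii) and the definition of $b$,

$$\mathfrak m\{g_n\ne0\}\le IH_n^{q(q+3)+(q+3)-b}=I/H_n.$$

By Theorem 4.3(i) and (4.1),

$$\|y_n\|_{C^\alpha(\overline Q)}\le H_n^{1+2b+\alpha(q+1)\kappa}\,\Theta_n\le\Theta_0\,H_0^{q(s-2b-2)}\,H_n^{-1}.$$

Thus $y:=\sum_ny_n$ converges in $C^\alpha(\overline Q)$ and belongs to $\mathcal W$. It is the state of the control $u=y|_\Sigma$.

Passing to the limit in (5.1), we get

$$\beta\psi-y=\sum_{n\ge0}g_n\ge0.$$

The right side vanishes outside a set of $\mathfrak m$-measure less than $\varepsilon/2$. Since $\beta=1$ on $K_*$, this proves (2.1). Under (A3) we have $(1-\beta)\psi\ge0$, and so $y\le\beta\psi\le\psi$ on $\overline Q$. △

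**Proof of Corollary 2.3.** After a translation in time, we may choose a ball $\Omega$ and a time $T$ such that $\overline{\mathcal O}\subset Q\cap Q_*$. Solving a Cauchy problem gives $\psi\in C^\infty(\mathbb R^{N+1})$ with $\Box\psi=F$. Adding a constant makes $\psi$ positive on $\overline Q$. Apply Theorem 2.2 with Lebesgue measure, and take $w=\psi-y_u$. △

**Proof of Theorem 2.4.** The hypotheses imply (A3).

*Step 1: the state.* The proof of Theorem 2.2 provides $y\in\mathcal W\cap C^\alpha(\overline Q)$ with $y\le\psi$, whose contact set $K_0$ satisfies $\mathfrak m(Q_*\setminus K_0)<\varepsilon/2$. Since $y=0<\psi$ on $\overline Q\setminus Q_*$, the compact set $K_0$ lies in $Q_*$. Cover it by finitely many sets $\{\ell_{\omega_i}>0\}$.

The images of $\mathfrak m$ under the maps $\ell_{\omega_i}$ have only countably many atoms. Taking small intervals around a dense sequence of other points, we find a dense open subset $U$ of $]0,\infty[$ with

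$$\sum_i\mathfrak m\{\ell_{\omega_i}\in U\}<\varepsilon/2.$$

Choose a nonnegative $F\in C^\infty(\mathbb R)$ with $\{F>0\}=U$, and put

$$\bar y:=y-\sum_iF(\ell_{\omega_i})\in\mathcal W,\qquad \bar u:=\bar y|_\Sigma.$$

Then $\bar y\le\psi$, and its contact set is $K=\{z\in K_0\mid \ell_{\omega_i}(z)\notin U\text{ for all }i\}$. This proves (i).

*Step 2: optimality.* Let $\mu=\varrho\,dx\,d\nu\in\mathcal M^+$ be concentrated on $K$. By Theorem 3.1, the functional

$$v\mapsto\langle\mu,y_v\rangle:=\int_{[0,T]}\int_\Omega\varrho\,y_v\,dx\,d\nu(t)$$

is continuous on $L^2(\Sigma)$. Let $r\in L^2(\Sigma)$ represent it, and set $u_d:=\bar u+r$. Then (2.2) holds.

If $u$ is feasible, continuity in time gives $y_u(t)\le\psi(\cdot,t)$ a.e. in $\Omega$ for every $t$. Since $\bar y=\psi$ on $K$,

$$J(u)-J(\bar u)-\tfrac12\|u-\bar u\|_{L^2(\Sigma)}^2=-\langle\mu,y_u-\bar y\rangle=\langle\mu,\psi-y_u\rangle\ge0.$$

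Hence $\bar u$ is the unique solution to (P), and $\mu$ is a multiplier.

*Step 3: uniqueness of the multiplier.* The difference $\sigma$ of two multipliers is a signed measure on $K$ that annihilates all incoming plane waves. We show that $\sigma=0$. Fix $i$, and write $\omega=\omega_i$.

Let $\chi\in C_c^\infty(]0,\infty[;\mathbb C)$ satisfy $\operatorname{supp}\chi'\subset U$. The compact sets $\ell_\omega(K)$ and $\operatorname{supp}\chi'$ are disjoint. Hence $\chi(\ell_{\omega'})=\chi(\ell_\omega)$ on $K$ for all $\omega'$ near $\omega$. For these $\omega'$ and all real $\tau_1$, it follows that

$$\int_Ke^{i\tau_1(t-\omega'\cdot x)}\,\chi(\ell_\omega)\,d\sigma=0.\tag{5.2}$$

The left side is real analytic in $\omega'$, and the unit sphere is connected by (A2). So (5.2) holds for every unit vector $\omega'$.

Since $U$ is open and dense, every function in $C_c(]0,\infty[;\mathbb C)$ is a uniform limit of functions $\chi$ of the above kind. Indeed, one can use step functions with jumps in $U$ and smooth them within $U$. Thus (5.2) also holds for $\chi(r)=\chi_1(r)e^{i\tau_2r}$, where $\chi_1\in C_c(]0,\infty[)$ and $\tau_2\in\mathbb R$ are arbitrary. This means that

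$$\int_K E_\zeta\,\chi_1(\ell_\omega)\,d\sigma=0\quad\text{whenever}\quad\zeta=\tau_1(-\omega',1)+\tau_2(-\omega,1).$$

Every $\zeta=(\xi,\tau)$ with $\tau+\omega\cdot\xi\ne0$ has this form, because

$$(\tau-\tau_2)^2-|\xi+\tau_2\omega|^2=\tau^2-|\xi|^2-2\tau_2(\tau+\omega\cdot\xi)$$

vanishes for a suitable $\tau_2$. Such $\zeta$ are dense, so the Fourier transform of $\chi_1(\ell_\omega)\sigma$ is identically zero. As $\chi_1$ is arbitrary, $\sigma$ vanishes on $\{\ell_{\omega_i}>0\}$. These sets cover $K$, and therefore $\sigma=0$. △
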